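# Convergence of Logical Training but without Weak Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) train neural networks under logical constraints by alternating gradient steps with an approximate min-oracle. Their main theorem bounds the gradient of a Moreau envelope along this process. Its proof passes through weak convexity, an inexact subgradient inequality, and two cases of a strong convexity argument. We give a short, self-contained proof in which one Lipschitz estimate replaces all three. The proof also allows stochastic gradients and a constrained inner variable. The printed theorem needs corrections to one constant and to the treatment of the oracle error, as we show by counterexamples. We prove the corrected theorem with equal or better constants. The monotonicity theorem of the same paper also receives a proof of a few lines.

## 1 Introduction

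A common way to give a neural network symbolic knowledge is to turn a logical formula into a loss. Li et al. (2023) do so by attaching dual variables to the connectives, and they combine the resulting cost with the training loss through a variance parameter $\delta$. The weights are updated by gradient steps, and $\delta$ is reset by an approximate minimization. Their main guarantee is a rate of $O(1/\sqrt{T})$, up to the oracle error, for the squared gradient of a Moreau envelope. It appears as their Theorem 3 and, with full hypotheses and constants, as their Theorem 5. We refer to their theorems as L1, L2, L3 and L5.

Although the objective in L5 is smooth, its proof follows the nonsmooth analysis of Davis and Drusvyatskiy (2018). That analysis needs quadratic lower bounds on the marginal function $\upsilon(x)=\min_y f(x,y)$. Such bounds pass automatically to a maximum of smooth functions, but not to a minimum. Much of the proof is spent obtaining them and converting them back into information about gradients.

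Our observation is that these lower bounds are unnecessary. Let $p$ be the proximal point of $x$, and freeze $y$ at its optimal value for $p$. The first-order condition at $p$ shows that the envelope gradient is itself a value of $\nabla_x f$. The algorithm moves along another value of $\nabla_x f$, taken at a nearby point, so smoothness compares the two directly.

This paper contributes: 1) a proof of the convergence theorem that uses no convex analysis and treats both parameter regimes at once; 2) a level-set proof of the translation and monotonicity theorems; 3) examples showing why the printed convergence bounds must be corrected.

## 2 The Translation from Logic to Loss

Following Li et al., a state is a vector $v\in\mathbb R^k$. A formula has the form $\alpha=\bigwedge_i\bigvee_j (v_{ij}\le c_{ij})$, where each $v_{ij}$ is a coordinate of $v$ and the index sets are finite and nonempty. Its cost is
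$$S_\alpha(v)=\max_{\mu}\min_{\nu}\sum_{i,j}\mu_i\,\nu_{ij}\max(v_{ij}-c_{ij},0),$$
where $\mu$ and each $(\nu_{ij})_j$ range over probability vectors. The next statement contains L1 and L2, and is proved in Appendix A.

**Theorem 1.** *We have $S_\alpha(v)=\max_i\min_j\max(v_{ij}-c_{ij},0)$, and this nonnegative cost vanishes exactly when $v\models\alpha$. Moreover, $\alpha\models\beta$ if and only if $S_\alpha(v)\ge S_\beta(v)$ for all $v$.*

*Remarks.* The one-sided form of the atoms, which the original proof also uses, matters here. The formulas $(v\le0\vee v\ge2)\wedge(v\ge1)$ and $v\ge2$ are equivalent, yet their costs at $v=1/2$ are $1/2$ and $3/2$. When lower bounds are rewritten as upper bounds on $-v$, entailment must therefore treat $v$ and $-v$ as independent coordinates.

## 3 Convergence of the Training Procedure

### 3.1 Setting

Let $f:\mathbb R^n\times\mathcal Y\to\mathbb R$, where $\mathcal Y\subseteq\mathbb R^m$ is arbitrary. In the application, $x$ is the weight vector, $y=\delta$, and $f$ is the joint loss. As in L5, $f$ is one fixed function, so the dual variables are held fixed. Norms are Euclidean. We use the hypotheses of L5 in the following form.

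**(A) Objective.** Each $f(\cdot,y)$ is differentiable, $\|\nabla_x f\|\le L$, and $\nabla_x f$ is $\ell$-Lipschitz in $(x,y)$, with $\ell>0$. This holds whenever $f$ is $\ell$-smooth and $L$-Lipschitz.

**(B) Exact minimizer.** There is an $L_\psi$-Lipschitz map $\psi$ with $\psi(x)\in\arg\min_y f(x,y)$, and $\upsilon(x)=f(x,\psi(x))$ is bounded below. Put $\varrho=\ell(1+L_\psi)$.

**(C) Oracle.** The algorithm uses $y_t=\varphi(x_t)$, where $\varphi:\mathbb R^n\to\mathcal Y$ is $L_\varphi$-Lipschitz and $\|\varphi(x)-\psi(x)\|\le\epsilon$ for all $x$. Put $\rho=\ell(1+2L_\varphi^2)$.

Given $x_0$ and $\gamma>0$, the iteration is
$$x_{t+1}=x_t-\eta g_t,\qquad \eta=\gamma/\sqrt{T+1}.$$
Conditionally on the history up to $(x_t,y_t)$, the vector $g_t$ has mean $\nabla_x f(x_t,y_t)$ and second moment at most $L^2$. Theorem L5 is the case $g_t=\nabla_x f(x_t,y_t)$. The output $\bar x$ is drawn uniformly from $x_0,\dots,x_T$.

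For $\kappa>0$, define the Moreau envelope and the initial gap by
$$e(x)=e_{\upsilon/2\kappa}(x)=\min_u\{\upsilon(u)+\kappa\|u-x\|^2\},\qquad \Delta_0=e(x_0)-\inf\upsilon .$$

### 3.2 Main Theorem

The following theorem is proved in Appendix B.

**Theorem 2.** *Assume (A)–(C) and let $\kappa\ge\max(\rho,\varrho)$. Then $e$ is differentiable and*
$$\mathbb E\|\nabla e(\bar x)\|^2\le C\left(\frac{\Delta_0+\kappa\gamma^2L^2}{\gamma\sqrt{T+1}}+\kappa\ell\epsilon^2\right),\qquad C=\frac{4\kappa}{4\kappa-\rho-\varrho}\le2. \tag{1}$$
*If (C) is weakened to $\|y_t-\psi(x_t)\|\le\epsilon$ for all $t$, the same statement holds with $\rho$ replaced by $\varrho$.*

*Remarks.* Theorem L5 writes the accuracy condition at the iterates, while its proof also applies it at proximal points. The two parts of Theorem 2 cover both readings. With $\kappa=\max(\rho,\varrho)$, the bound (1) compares with the printed statements as follows.

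1. **The case $\rho<\varrho$.** Here $C=4\varrho/(3\varrho-\rho)$, which is exactly the constant in L5. The printed norm lacks its square, but the original proof bounds the square.

2. **The case $\rho\ge\varrho$.** Here $C=4\rho/(3\rho-\varrho)$. The printed constant $4\varrho^2/(\rho(\rho+\varrho))$ is false (Example 1 in Appendix C). It comes from writing $\varrho$ for $\rho$ in the formula for the envelope gradient. Repairing that line gives $4\rho/(\rho+\varrho)$, which is at least our $C$.

3. **The oracle error.** Theorem L5 has the term $\kappa\ell\epsilon$. For $\epsilon\le1$, ours is no larger. For unrestricted $\epsilon$, the linear term is false (Example 2).

4. **Theorem L3.** If $\ell\epsilon^2\le\eta L^2$, and in particular for an exact oracle, (1) gives
$$\mathbb E\|\nabla e_{\upsilon/2\kappa}(\bar x)\|^2\le 4\,\frac{\kappa\gamma^2L^2+\Delta_0}{\gamma\sqrt{T+1}}.$$
This is L3, with $\kappa$ read as the envelope parameter. The printed L3 omits the oracle error altogether, and in that form it fails even for the loss and update of Li et al. (Example 2).

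### 3.3 What the Proof Saves

The proof uses a first-order optimality condition, one Lipschitz estimate, and a telescoping sum. The table compares it with Appendix G.2 of Li et al.

| Task | Original proof | Present proof |
|---|---|---|
| Identify $\nabla e$ | Weak convexity of $\upsilon$ and a cited theorem of convex analysis | First-order condition (4) |
| Relate the step to $\nabla e$ | Inexact subgradient inequality and strong convexity of the proximal problem | Lipschitz estimate (5) |
| Sum the progress | Once for each ordering of $\rho$ and $\varrho$ | Once |

We also never differentiate in $y$. The original argument uses $\nabla_y f(x,\psi(x))=0$, which can fail when $\delta$ is confined to an interval, as it is in their implementation. Theorem 2 permits this constraint.

## 4 Related Work

**Moreau envelope analyses.** The only earlier proof of L5 that we know is that of Li et al. (2023). The use of the envelope as a potential, including inequality (3) and the final summation, is due to Davis and Drusvyatskiy (2018). Jin et al. (2020) adapted it to a max-oracle. The closest precedent for our argument is in Lemmas 2.3, 2.4 and 2.7 of Davis and Drusvyatskiy. These compare subgradients at an iterate and at its proximal point, for a weakly convex objective with an unbiased oracle. Applying them here would require proving weak convexity of $\upsilon$, identifying its subgradients, and adding a bias analysis. We make the comparison on $\nabla_x f$ itself, so that one estimate covers both the proximal displacement and the oracle error.

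**Inexact gradient methods.** Another standard route proves that the marginal function is smooth by a Danskin-type lemma (Nouiehed et al., 2019), and then applies an analysis of biased gradient descent (Ajalloeian and Stich, 2020). This bounds $\|\nabla\upsilon\|^2$ in terms of $\upsilon(x_0)-\inf\upsilon$. To reach L5, both quantities must then be compared with their envelope counterparts, which loses constants. Our proof needs neither the lemma nor these comparisons. Freezing the inner minimizer is the classical device behind Danskin-type results. Splitting a bias into relative and absolute parts is also standard, and Ajalloeian and Stich show that an error floor is unavoidable in their general model.

**Quantitative semantics.** The proof of Theorem 1 uses level sets of minima and maxima, as is usual for fuzzy sets (Zadeh, 1965). The gap between a min–max cost and the true distance to the satisfying set, seen in Section 2, is known in temporal logic (Fainekos and Pappas, 2009; Jakšić et al., 2018).

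## 5 Conclusion

The corrected convergence theorem of Li et al. follows from comparing two values of one Lipschitz partial gradient. Two limitations of the original theorem remain. Smoothness is an assumption, and hinge costs need not satisfy it. The result also concerns a fixed objective, so we make no claim about the simultaneous evolution of the dual variables.

## References

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

D. Davis and D. Drusvyatskiy. Stochastic subgradient method converges at the rate $O(k^{-1/4})$ on weakly convex functions. arXiv:1802.02988, 2018.

G. E. Fainekos and G. J. Pappas. Robustness of temporal logic specifications for continuous-time signals. *Theoretical Computer Science*, 410(42):4262–4291, 2009.

S. Jakšić, E. Bartocci, R. Grosu, and D. Ničković. An algebraic framework for runtime verification. arXiv:1802.03775, 2018.

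C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020. arXiv:1902.00618.

Z. Li, Z. Liu, Y. Yao, J. Xu, T. Chen, X. Ma, and J. Lü. Learning with logical constraints but without shortcut satisfaction. *ICLR*, 2023. arXiv:2403.00329.

M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. *NeurIPS*, 2019. arXiv:1902.08297.

L. A. Zadeh. Fuzzy sets. *Information and Control*, 8(3):338–353, 1965.

## A Proof of Theorem 1

A linear function on a simplex attains its extreme values at vertices, which gives the formula for $S_\alpha$. For $s\ge0$, it follows that $S_\alpha(v)\le s$ exactly when every clause has an atom with $v_{ij}-s\le c_{ij}$. Writing $\mathbf 1=(1,\dots,1)$, this says
$$S_\alpha(v)\le s\iff v-s\mathbf 1\models\alpha. \tag{2}$$
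The case $s=0$ identifies the zeros of the cost, and so $S_\alpha\ge S_\beta$ implies $\alpha\models\beta$.

Conversely, suppose $\alpha\models\beta$ and take $s=S_\alpha(v)$. By (2), $v-s\mathbf 1$ satisfies $\alpha$, and hence $\beta$. By (2) again, $S_\beta(v)\le s$. ∎

## B Proof of Theorem 2

**Step 1: The envelope gradient is a value of $\nabla_x f$.** The function $\upsilon$ is bounded below, and it is continuous as a minimum of $L$-Lipschitz functions. So the minimum defining $e(x)$ is attained. Choose a minimizer $p=p(x)$ and set $G(x)=2\kappa(x-p)$. Testing $u=p$ in the definition of $e(x+h)$ gives
$$e(x+h)\le e(x)+\langle G(x),h\rangle+\kappa\|h\|^2. \tag{3}$$
Since $f(\cdot,\psi(p))\ge\upsilon$ with equality at $p$, the point $p$ also minimizes $u\mapsto f(u,\psi(p))+\kappa\|u-x\|^2$. The gradient of this function vanishes at $p$, so
$$G(x)=\nabla_x f(p,\psi(p)). \tag{4}$$
The right side is $\varrho$-Lipschitz in $p=x-G(x)/(2\kappa)$. As $\varrho\le\kappa$, we get
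$$\|G(x)-G(x')\|\le\varrho\|x-x'\|+\tfrac12\|G(x)-G(x')\|,$$
so $G$ is Lipschitz. Applying (3) from $x$ to $x+h$ and from $x+h$ to $x$ now gives $e(x+h)-e(x)=\langle G(x),h\rangle+O(\|h\|^2)$. Thus $G=\nabla e$.

**Step 2: The algorithm uses a nearby value.** Fix $t$, and write
$$p=p(x_t),\qquad G=G(x_t),\qquad g=\nabla_x f(x_t,y_t),\qquad d=\|x_t-p\|=\|G\|/(2\kappa).$$
Let $M=\min(L_\psi,L_\varphi)$. The triangle inequality, through $\psi(x_t)$ or through $\varphi(p)$, gives $\|y_t-\psi(p)\|\le Md+\epsilon$. By (4) and (A),
$$\|g-G\|^2\le\ell^2\big[d^2+(Md+\epsilon)^2\big]\le\ell^2(1+M)\big[(1+M^2)d^2+\epsilon^2\big]\le\varrho\,(\rho d^2+\ell\epsilon^2). \tag{5}$$
The two sides of the middle inequality differ by $\ell^2[M(d-\epsilon)^2+M^3d^2]\ge0$. The Cauchy–Schwarz and AM–GM inequalities then give
$$\langle G,G-g\rangle\le2\kappa d\,\|g-G\|\le\kappa\Big(\varrho d^2+\frac{\|g-G\|^2}{\varrho}\Big)\le\frac{\rho+\varrho}{4\kappa}\|G\|^2+\kappa\ell\epsilon^2.$$
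Equivalently,
$$\langle G,g\rangle\ge\|G\|^2/C-\kappa\ell\epsilon^2. \tag{6}$$

**Step 3: Sum.** Put $x=x_t$ and $h=-\eta g_t$ in (3), take expectations, and use (6):
$$\frac{\eta}{C}\,\mathbb E\|\nabla e(x_t)\|^2\le\mathbb E\,e(x_t)-\mathbb E\,e(x_{t+1})+\kappa\eta^2L^2+\eta\kappa\ell\epsilon^2 .$$
Sum over $t=0,\dots,T$, use $e\ge\inf\upsilon$, and divide by $\eta(T+1)=\gamma\sqrt{T+1}$. This gives (1).

For the last sentence of the theorem, take $M=L_\psi$, so that Step 2 needs accuracy only at $x_t$. In (5), replace $1+M^2$ by $1+M$ and $\rho$ by $\varrho$. The middle difference becomes $\ell^2M[(d-\epsilon)^2+d^2]\ge0$, and the rest is unchanged. ∎

## C Concrete Examples for the Corrections

These examples are not used in the proofs. Both use exact gradients.

**Example 1 (the constant for $\rho\ge\varrho$).** Let
$$f(x,y)=\sqrt{1+x^2}+\sqrt{1+y^2},\qquad \varphi(x)=\sin(kx),\qquad x_0=1.$$
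Then $\psi=0$, $\ell=\varrho=\epsilon=1$, $L=\sqrt2$, and $\rho=1+2k^2$. Take $\kappa=\rho$. By (4), $|G(1)|\le1$, so $p(1)\ge1/2$. By (4) again, $G(1)\ge1/\sqrt5$. Hence
$$\mathbb E|\nabla e(\bar x)|^2\ge\frac1{5(T+1)}\qquad\text{for every }k.$$
The bound printed in L5 is
$$\frac{4}{\rho(\rho+1)}\left(\frac{\Delta_0+2\rho\gamma^2}{\gamma\sqrt{T+1}}+\rho\right),$$
with $\Delta_0\le\sqrt2-1$. For fixed $T$ and $\gamma$ it tends to zero as $k\to\infty$, so it fails for large $k$.

**Example 2 (the oracle error).** Let $\Phi$ be the standard normal distribution function, and put
$$q(r)=\tfrac12r^2+\log\Phi(r),\qquad a=q'(1)>1,\qquad \mu(x)=1+\tfrac12\sin x.$$
Take one data point and the single atom $\mu(x)\le0$. Its cost is $\mu(x)$, and there are no free dual variables. Let the classifier give the correct label probability $\exp(-a(2-\mu(x)))$. The loss in equation (7) of Li et al. and their update of $\delta$ become
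$$f(x,\delta)=a(2-\mu(x))+\log\delta+q(\mu(x)/\delta),\qquad \varphi(x)=\sqrt{\mu(x)}.$$

The function $q(r)-\log r$ tends to $+\infty$ at both ends of $(0,\infty)$, so it has a minimizer $r_*$. Substituting $r=\mu/\delta$ shows that
$$\psi=\mu/r_*,\qquad \upsilon=a(2-\mu)+\log\mu+\text{const}.$$
Let $\mathcal Y\subset(0,\infty)$ be a compact interval containing the ranges of $\psi$ and $\varphi$. On $\mathbb R\times\mathcal Y$ the function $f$ is smooth and Lipschitz, and (A)–(C) hold with some finite accuracy $\epsilon_0$.

Since $\partial_xf(0,1)=\frac12(q'(1)-a)=0$ and $\varphi(0)=1$, the algorithm started at $(x,\delta)=(0,1)$ never moves. However, $\upsilon'(0)=(1-a)/2\ne0$, so $p(0)\ne0$. Therefore
$$\mathbb E|\nabla e(\bar x)|^2=|G(0)|^2=:c>0\qquad\text{for every }T,$$
and the oracle error cannot be omitted from L3.

Finally, for $s>0$, replace $f$, $\varphi$ and $\mathcal Y$ by $s^2f(x/s,\delta/s)$, $s\varphi(x/s)$ and $s\mathcal Y$. This preserves $\ell$, $\rho$ and $\varrho$, and the algorithm stays at $(0,s)$. The accuracy becomes $s\epsilon_0$, while the squared envelope gradient becomes $s^2c$. Letting $T\to\infty$ and then $s\to\infty$ rules out the printed term linear in $\epsilon$. The same family shows that the exponent of $\epsilon$ in (1) is sharp.
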